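# HOW MANY SEARCHES DOES MIXED RESOURCE ALLOCATION NEED? THE EXACT DIMENSION-FREE EXPONENT FOR CONVEX COSTS AND SMOOTH, STRONGLY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vázquez-Abad and Fenn (2016) choose an integer resource level and a continuous control under a risk constraint. Assuming that the *optimal* cost increases with the resource, they reduce the problem to one search for the smallest feasible level. We determine how many such searches are needed when the cost is only known to increase for each *fixed* control. Costs are convex. The risk is nonnegative, nonincreasing in the resource, and smooth and strongly convex on all of $\mathbb R^d$, with condition number $\kappa>1$. In the worst case over dimensions and numbers of levels, the answer at tolerance $\varepsilon$ is $\Theta(\varepsilon^{-p})$, where $p=\pi/(2\arcsin\kappa^{-1/2})$. The upper bound is deterministic, and the lower bound holds for randomized procedures with noiseless information. The exponent is one for a single control, exceeds one for two controls, and approaches $p$ in large fixed dimension.

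## 1 INTRODUCTION

We study how far the binary search approach to mixed resource allocation can be extended. The motivating problem is the airport bus service of Vázquez-Abad and Fenn (2016), in which a fleet size $b$ and a headway $u$ must keep the risk of long waits below a threshold. Their general model minimizes a cost $C_b(u)$ under this constraint. When larger fleets have larger optimal costs, the best fleet is the smallest feasible one. They locate it by a stochastic binary search over $b$, with a continuous optimization inside each test.

There is a gap between this hypothesis and the observation that buses cost money. An extra bus raises the cost of every given schedule, but it may also make a cheaper schedule acceptable. The optimal cost can therefore rise and fall as $b$ grows. Since the cost and the risk are each monotone in $b$, one might still hope that a few binary searches will suffice.

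We show that the number of searches is a power of the inverse tolerance, and we find that power exactly in the worst case over dimensions. The result is for convex costs and for nonnegative risks whose curvature bounds and monotonicity hold on all of $\mathbb R^d$. The condition number of the risk enters the *exponent*: the order is $\varepsilon^{-2}$ for condition number 2 and $\varepsilon^{-3}$ for condition number 4. Section 2 states the model and the results. Section 3 bounds the oscillation of a constrained minimum and deduces the upper bound. Section 4 constructs matching examples and then treats fixed dimension.

## 2 RESOURCE ALLOCATION WITH A NON-MONOTONE OPTIMAL COST

Let $I\subset\mathbb R^d$ be compact and convex, for instance a box, and let $c>0$. The problem is

$$C^*=\min\{C_b(u):\ b\in\{1,\dots,n\},\ u\in I,\ \mathscr G(u,b)\le c\}.\tag{1}$$

For a compact set $S\subset I$, the associated search problem is

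$$\text{find the least } b \text{ such that } \mathscr G(u,b)\le c\text{ for some }u\in S,\text{ or report that there is none.}\tag{2}$$

The method of Vázquez-Abad and Fenn (2016) addresses (2) with $S=I$.

**Assumptions.** Fix $\kappa>1$.

(A). Each $C_b$ is continuous and convex on $I$, and $C_b(u)$ is nondecreasing in $b$ for every $u\in I$.

(B). Each $\mathscr G(\cdot,b)$ is a nonnegative $C^2$ function on $\mathbb R^d$. The eigenvalues of its Hessian lie in $[\mu,\kappa\mu]$, where $\mu>0$ does not depend on $b$.

(C). For every $u\in\mathbb R^d$, $\mathscr G(u,b)$ is nonincreasing in $b$.

(D). Problem (1) is feasible.

Dividing $\mathscr G$ by $c$ and rescaling $u$, we take $c=\mu=1$ from now on.

These assumptions do not make the smallest feasible level optimal. Take $I=[0,2]$, $n=2$, $\mathscr G(u,b)=u^2/b$ and $C_b(u)=b/10+2-u$. The optimal cost is $1.1$ at $b=1$ and less than $0.8$ at $b=2$.

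For $0<\varepsilon\le1$, an *$\varepsilon$-solution* is a pair $(u,b)$ with $u\in I$, $\mathscr G(u,b)\le1+\varepsilon$ and $C_b(u)\le C^*+\varepsilon$. A procedure knows $I$ and all the costs. It learns about the risk through two kinds of *calls*:

- A *visit* to level $b$ returns the whole function $\mathscr G(\cdot,b)$.
- A *search* returns the answer to (2) for a set $S$ chosen by the procedure.

Let $T(d,n,\varepsilon)$ be the smallest budget of calls with which a randomized procedure finds an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying (A)–(D). Put

$$p=\frac{\pi}{2\arcsin(\kappa^{-1/2})}.$$

**Theorem 1** Under (A)–(D) there are constants $K_\kappa,k_\kappa>0$, depending only on $\kappa$, with the following properties.

(a) In every dimension, a deterministic procedure finds $(u,b)$ with $\mathscr G(u,b)\le1+\varepsilon$ and $C_b(u)\le C^*$ in at most $K_\kappa\min(n,\varepsilon^{-p})$ calls.

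(b) If $N=\min(n,\lfloor k_\kappa\varepsilon^{-p}\rfloor)$ and $d\ge2N$, then $T(d,n,\varepsilon)\ge 2N/3-1$.

In particular, $\sup_{d,n}T(d,n,\varepsilon)=\Theta(\varepsilon^{-p})$ as $\varepsilon\to0$.

The dimension in part (b) grows with the accuracy. The next result concerns fixed dimension.

**Theorem 2** Under (A)–(D), fix $\kappa>1$ and write $T_d(\varepsilon)=\sup_nT(d,n,\varepsilon)$.

(a) $T_1(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.

(b) There is $r>1$ such that $T_2(\varepsilon)\ge\varepsilon^{-r}$ for all small $\varepsilon$.

(c) For every $r<p$ there is a dimension $d$ such that $T_d(\varepsilon)\ge\varepsilon^{-r}$ for all small $\varepsilon$.

Table 1: The exponent $p$, which is asymptotic to $(\pi/2)\sqrt\kappa$ for large $\kappa$.

| $\kappa$ | 4/3 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $p$ | 3/2 | 2 | 3 | 4.88… | 15.68… |

REMARK. All our lower bounds hold with $I=[-1,1]^d$ and 1-Lipschitz costs, even if only the level of an $\varepsilon$-solution must be reported. A visit can reproduce any amount of simulation output whose law is determined by $\mathscr G(\cdot,b)$. The lower bounds therefore apply to the number of distinct fleet sizes that must be simulated. Conversely, binary search implements (2) with $\lceil\log_2(n+1)\rceil$ visits.

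Searching for a monotone threshold under noise is well understood through the work of Karp and Kleinberg (2007) and the sharp bounds of Gretta and Price (2023). Those results concern the cost of one search. Oracle bounds for mixed-integer optimization, such as those of Basu, Jiang, Kerger, and Molinaro (2023) and Kerger (2026), assume joint convexity in the integer and continuous variables, which (1) lacks. The closest algorithmic setting is monotonic optimization (Tuy 2000; Matthiesen, Hellings, Jorswieck, and Utschick 2020), which supplies convergent global methods. For the class (A)–(D), enumeration uses $n$ visits and a packing argument gives $O(\varepsilon^{-d})$ calls in fixed dimension. We know of no earlier upper bound independent of both $n$ and $d$, and of no earlier superlinear lower bound in $1/\varepsilon$.

## 3 MIXED OPTIMIZATION VIA REPEATED SEARCH

The method keeps a convex set of controls that could still improve on the best cost found, and searches for the first level at which one of them is feasible. Raising the level lowers the minimum risk on this set, and shrinking the set raises it again. We first bound how much such a minimum can oscillate.

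### 3.1 Oscillation of a Constrained Minimum

Write $\nu=1/p\in(0,1)$ and $\sigma=\sqrt{\kappa-1}$. The definition of $p$ says that

$$\sigma=\cot(\pi\nu/2).$$

We use a dot for the real inner product and $\langle z,w\rangle=\sum_jz_j\bar w_j$ for the Hermitian one.

Consider triples $(x_t,g_t,v_t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, to be read as points, gradients and values. Each has an upper and a lower quadratic model,

$$\overline q_t(u)=v_t+g_t\cdot(u-x_t)+\tfrac\kappa2|u-x_t|^2,\qquad \underline q_t(u)=v_t+g_t\cdot(u-x_t)+\tfrac12|u-x_t|^2.$$

Define $y_t$ by $g_t=x_t+\sigma y_t$, let $\zeta_t=x_t+iy_t\in\mathbb C^d$, and set

$$\begin{aligned}P_{st}&=g_s\cdot(x_t-x_s),\\ Q_{st}&=\min_{u\in\mathbb R^d}\big(\overline q_s(u)-\underline q_t(u)\big)=v_s-v_t+g_t\cdot(x_t-x_s)-\tfrac12|\zeta_t-\zeta_s|^2.\end{aligned}\tag{3}$$

The last equality follows by completing the square. The condition $Q_{st}\ge0$ is the interpolation inequality of Taylor, Hendrickx, and Glineur (2017). For a single function it holds for all pairs, whereas for a decreasing family it is available only for $s\le t$.

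With $\varphi_t=g_t\cdot x_t-v_t$, direct expansion gives, for all $s,t$,

$$P_{st}+Q_{st}=\varphi_t-\varphi_s+\sigma\operatorname{Im}\langle\zeta_s,\zeta_t\rangle-\tfrac12|\zeta_t-\zeta_s|^2,\tag{4}$$

$$Q_{st}-P_{st}=v_s-v_t+R(\zeta_t-\zeta_s),\qquad R(x+iy)=\tfrac12(|x|^2-|y|^2)+\sigma\,x\cdot y.\tag{5}$$

The real quadratic form $R$ has eigenvalues $\pm\sqrt\kappa/2$. We also need the classical integral

$$\int_0^\infty(1-e^{-z\omega})\,\omega^{-1-\nu}d\omega=\frac{\Gamma(1-\nu)}{\nu}\,z^\nu\qquad(\operatorname{Re}z\ge0,\ 0<\nu<1).\tag{6}$$

**Lemma 1** Let $G_0\ge G_1\ge\dots\ge G_N\ge0$ be $C^2$ functions on $\mathbb R^d$ with Hessian eigenvalues in $[1,\kappa]$. Let $S_0\supset S_1\supset\dots\supset S_N$ be nonempty compact convex sets. If $v_t=\min_{S_t}G_t\le V$ for all $t$, then

$$\sum_{t=1}^N|v_t-v_{t-1}|\le L_\kappa VN^{1-\nu},$$

where $L_\kappa$ depends only on $\kappa$.

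*Proof.* Let $x_t$ minimize $G_t$ on $S_t$ and put $g_t=\nabla G_t(x_t)$. For $s\le t$ we have $x_t\in S_s$, so optimality of $x_s$ gives $P_{st}\ge0$. Also $\overline q_s\ge G_s\ge G_t\ge\underline q_t$, so $Q_{st}\ge0$. Thus $F_{st}=P_{st}+Q_{st}$ is nonnegative for $s\le t$, and $F_{tt}=0$.

We next bound $F_{t0}$ from below. Smoothness and nonnegativity give $|g_t|\le\sqrt{2\kappa V}$. Since $G_N(x_t)\le V$, strong convexity places every $x_t$ within $\sqrt{2V}$ of the global minimizer of $G_N$. Hence

$$F_{0t}+\tfrac12|\zeta_t-\zeta_0|^2=v_0-v_t+(g_0+g_t)\cdot(x_t-x_0)\le9\sqrt\kappa\,V.$$

By (4) and $F_{0t}\ge0$,

$$F_{t0}=-F_{0t}-|\zeta_t-\zeta_0|^2\ge-18\sqrt\kappa\,V.\tag{7}$$

Put $z_t=\zeta_t-\zeta_0$ and $\psi_t=\varphi_t-\varphi_0+\sigma\operatorname{Im}\langle\zeta_0,\zeta_t\rangle$. Then $z_0=0$, $\psi_0=0$, and (4) remains true with $(z,\psi)$ in place of $(\zeta,\varphi)$. Define step functions $z(\cdot),\psi(\cdot)$ on $\mathbb R$ that equal $z_t,\psi_t$ on $(t-1,t]$ for $1\le t\le N$ and vanish elsewhere. For real $s,t$ let

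$$F(s,t)=\psi(t)-\psi(s)+\sigma\operatorname{Im}\langle z(s),z(t)\rangle-\tfrac12|z(t)-z(s)|^2.$$

We evaluate in two ways the integral

$$\mathcal I=\int_0^\infty\tau^{-1-\nu}\int_{\mathbb R}F(s,s+\tau)\,ds\,d\tau.$$

It converges absolutely, because $\int|F(s,s+\tau)|\,ds=O(\min(\tau,1))$.

First let $\hat z(\omega)=\int z(s)e^{-i\omega s}ds$. The terms in $\psi$ cancel on integration, and Plancherel's identity gives

$$\int_{\mathbb R}F(s,s+\tau)\,ds=-\frac1{2\pi}\int_{\mathbb R}|\hat z(\omega)|^2\big(\sigma\sin\omega\tau+1-\cos\omega\tau\big)d\omega.$$

Let $J=\Gamma(1-\nu)\cos(\pi\nu/2)/\nu>0$. By (6) and $\sigma=\cot(\pi\nu/2)$,

$$\int_0^\infty\frac{1-\cos\omega\tau}{\tau^{1+\nu}}d\tau=J|\omega|^\nu,\qquad \int_0^\infty\frac{\sigma\sin\omega\tau}{\tau^{1+\nu}}d\tau=J|\omega|^\nu\operatorname{sgn}\omega.$$

The negative frequencies therefore cancel exactly. Fubini's theorem applies since $|\hat z(\omega)|^2=O((1+\omega^2)^{-1})$ and $\nu<1$, and it gives

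$$\mathcal I=-\frac J\pi\int_0^\infty\omega^\nu|\hat z(\omega)|^2d\omega.$$

Now $i\omega\hat z(\omega)$ is a trigonometric polynomial whose coefficients are the jumps of $z(\cdot)$. Restrict the last integral to $(0,2\pi)$, where $\omega^{\nu-2}\ge(2\pi)^{-2}$. Parseval's identity yields

$$\mathcal I\le-\frac{J}{2\pi^2}\sum_{t=1}^N|\zeta_t-\zeta_{t-1}|^2.\tag{8}$$

Second, view $\mathcal I$ as an integral over real pairs $s<t$ with weight $(t-s)^{-1-\nu}$. The integrand is nonnegative when $t\le N$, and each pair of adjacent unit intervals has weight at least $1/4$. When $t>N$ the integrand vanishes unless $s\in(0,N]$. That region has total weight $N^{1-\nu}/(\nu(1-\nu))$, and (7) applies on it. Combining these facts with (8),

$$\frac14\sum_{t=1}^NF_{t-1,t}+\frac J{2\pi^2}\sum_{t=1}^N|\zeta_t-\zeta_{t-1}|^2\le\frac{18\sqrt\kappa}{\nu(1-\nu)}\,VN^{1-\nu}.$$

Finally, (5) and the nonnegativity of $P_{t-1,t}$ and $Q_{t-1,t}$ give

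$$|v_t-v_{t-1}|\le F_{t-1,t}+\tfrac{\sqrt\kappa}2|\zeta_t-\zeta_{t-1}|^2.$$

Summing over $t$ proves the lemma. □

The weight $\tau^{-1-\nu}$ is the kernel of the Marchaud fractional derivative (Samko, Kilbas, and Marichev 1993), whose Fourier symbol has argument $\pm\pi\nu/2$. The exponent $p$ arises from matching this angle to the curvature bounds.

### 3.2 The Sweep

Relaxing the constraint slightly and repeatedly asking whether the incumbent can be beaten is an idea from global optimization; see Tuy (2005). In our setting it takes the following form.

```
S_0 = I,  V_0 = +∞,  k = 1
while the search (2) on S_{k-1} returns a level b_k do
    visit b_k
    let u_k minimize C_{b_k} over {u in I : G(u, b_k) ≤ 1 + ε}
    V_k = min(V_{k-1}, C_{b_k}(u_k))
    S_k = closure of {u in I : C_{b_k}(u) < V_k}
    k = k + 1
end while
return the pair (u_j, b_j) of least cost
```

*Proof of Theorem 1(a).* By the choice of $u_k$ and continuity,

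$$\mathscr G(u,b_k)\ge1+\varepsilon\quad\text{for all }u\in S_k.\tag{9}$$

With (C) this gives $b_{k+1}>b_k$. The loop therefore runs $m\le n$ times and uses $2m+1$ calls. By (A), the sets $S_k$ are compact, convex and nested.

Let $(u^*,b^*)$ solve (1). Then $b_1\le b^*$. Take the last $k$ with $b_k\le b^*$. If $u^*$ belonged to $S_k$, the next search would return a level at most $b^*$. Thus $u^*\notin S_k$, and

$$C^*=C_{b^*}(u^*)\ge C_{b_k}(u^*)\ge V_k\ge V_m.$$

The output has the required properties.

To bound $m$, suppose that $m\ge2$. For $k<m$ the set $S_k$ is nonempty. The minimum of $\mathscr G(\cdot,b_k)$ over $(1-\lambda)S_{k-1}+\lambda S_k$ is continuous in $\lambda\in[0,1]$. It is at most 1 at $\lambda=0$ and at least $1+\varepsilon$ at $\lambda=1$. So there is a compact convex $S_k'$, with $S_k\subset S_k'\subset S_{k-1}$, on which this minimum equals $1+\varepsilon$.

Apply Lemma 1 to the sequence of levels and sets

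$$(b_1,S_0),\ (b_1,S_1'),\ (b_2,S_1),\ (b_2,S_2'),\ \dots,\ (b_m,S_{m-1}).$$

The minima are alternately at most 1 and equal to $1+\varepsilon$. With $N=2m-2$ we obtain $N\varepsilon\le2L_\kappa N^{1-\nu}$, that is, $N\le(2L_\kappa/\varepsilon)^p$. □

REMARK. The proof tolerates the indifference zones used in statistical tests. A search may return any level whose minimum risk on $S$ is at most $1+\varepsilon/3$, provided that it skips no level whose minimum is at most 1. The point $u_k\in I$ may be any point of risk at most $1+\varepsilon$ whose cost does not exceed the optimum under the threshold $1+2\varepsilon/3$. The argument then applies with oscillations of size $\varepsilon/3$.

## 4 WORST-CASE EXAMPLES

Our examples have many levels that narrowly fail to admit a feasible control of zero cost. Any one of these levels can be made to succeed without changing the others.

### 4.1 From Chains to Instances

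A *chain* of length $N$ and gap $\gamma\in(0,1]$ is a sequence $(x_t,g_t)_{t=1}^N$ with $|x_t|,|g_t|\le1$ such that, when all the $v_t$ in (3) are equal,

$$P_{st}\ge0\quad\text{and}\quad Q_{st}\ge\gamma\qquad\text{for all }s<t.$$

An initial segment of a chain is a chain. Appending zero coordinates also preserves the definition.

**Lemma 2** If $\mathbb R^d$ contains a chain of length $N\le n$ and gap $\gamma>4\varepsilon$, then $T(d,n,\varepsilon)\ge2N/3-1$.

*Proof.* Set $v_t=1+\gamma/2$ and $I=[-1,1]^d$. For $t\le N$ define

$$C_t(u)=\max\Big(0,\ \max_{s\le t}\,g_s\cdot(x_s-u)\Big),$$

and put $C_t=C_N+1$ for $t>N$. These costs satisfy (A) and are 1-Lipschitz. Because $P_{st}\ge0$, we have $C_t(x_t)=0$ for $t\le N$.

For a finite family $\mathcal Q$ of quadratics with Hessian $\kappa\,\mathrm{Id}$, let $H[\mathcal Q]$ be the largest function below all its members for which $H[\mathcal Q]-\frac12|\cdot|^2$ is convex. If the members are written as $\frac12|u|^2+\frac{\kappa-1}2|u-m_j|^2+e_j$, then

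$$H[\mathcal Q](u)=\tfrac12|u|^2+\min_\lambda\Big(\tfrac{\kappa-1}2\Big|u-\sum_j\lambda_jm_j\Big|^2+\sum_j\lambda_je_j\Big),$$

where $\lambda$ ranges over probability vectors. The second term is a Moreau envelope, so it is convex with a $(\kappa-1)$-Lipschitz gradient. Thus $H[\mathcal Q]$ is 1-strongly convex with a $\kappa$-Lipschitz gradient.

For $t\le N$ define

$$H_t^+=H\big[\{\overline q_s-\gamma:s<t\}\cup\{\overline q_t\}\big],\qquad H_t^-=H\big[\{\overline q_s-\gamma:s\le t\}\big],$$

and put $H_t^+=H_N^-$ for $t>N$. The chain condition says that $\overline q_s-\gamma\ge\underline q_t$ for $s<t$. Consequently, for $t\le N$,

$$H_t^+\ge H_t^-\ge H_{t+1}^+,\qquad H_t^+\ge\underline q_t,\qquad H_t^-(x_t)\le1-\gamma/2.\tag{10}$$

All these functions are at least $\underline q_N-\gamma\ge(1-\gamma)/2\ge0$.

Convolve all of them with the same smooth symmetric probability density of small support. This makes them $C^2$ and preserves their order and curvature bounds. It increases each by a nonnegative amount that can be made uniformly smaller than $\gamma/2$. We keep the same notation, so (10) still holds with its last inequality replaced by $H_t^-(x_t)\le1$.

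For $j\in\{1,\dots,N\}$, instance $j$ has $\mathscr G(\cdot,j)=H_j^-$ and $\mathscr G(\cdot,b)=H_b^+$ for $b\ne j$. It satisfies (A)–(D), and $(x_j,j)$ is feasible with cost zero. If $b\le N$, $b\ne j$ and $C_b(u)\le\varepsilon$, then

$$\mathscr G(u,b)\ge\underline q_b(u)\ge1+\gamma/2-\varepsilon>1+\varepsilon.$$

Levels beyond $N$ cost at least $1>\varepsilon$. Hence every $\varepsilon$-solution of instance $j$ uses level $j$.

Run a deterministic procedure for at most $q$ calls on the reference family $(H_b^+)$. A visit to $b$ receives the same answer in every instance except possibly instance $b$. Suppose that a search returns $b$, where $n+1$ stands for "none". By the ordering in (10), it receives the same answer in every instance except possibly instance $b-1$.

All but at most $q$ instances therefore produce the reference transcript, and its output is correct for at most one of them. Averaging over $j$ and over the random choices of a procedure gives $2/3\le(q+1)/N$. □

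### 4.2 A Spiral That Attains the Exponent

The proof of Lemma 1 suggests a curve with only negative frequencies, distributed according to a power law. It is a complex version of the screw lines of von Neumann and Schoenberg (1941). Damping the high frequencies will provide the gap.

*Proof of Theorem 1(b).* On $(0,\infty)$ take the measure

$$\lambda(d\omega)=\frac{\nu}{\Gamma(1-\nu)}e^{-\omega}\omega^{-1-\nu}d\omega.$$

By (6),

$$\int(1-e^{i\omega\tau})\,\lambda(d\omega)=(1-i\tau)^\nu-1=:U(\tau)-iW(\tau),$$

with $U$ and $W$ real. For $\tau\ge0$ we have $0\le U(\tau)\le\tau^\nu$. For $\tau>0$ and $\chi=\arctan(1/\tau)$,

$$D(\tau):=\cot(\pi\nu/2)\,W(\tau)-U(\tau)=1-\frac{\sin\nu\chi}{\sin(\pi\nu/2)\,(\sin\chi)^\nu}.\tag{11}$$

The logarithmic derivative of the last fraction with respect to $\chi$ is $\nu(\cot\nu\chi-\cot\chi)>0$. It follows that $D$ increases strictly from $D(0)=0$ to the limit 1. Fix an integer $t_0$ with $1-D(t_0)\le D(1)/2$.

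Consider $Z_t(\omega)=e^{-i\omega t}-1$ in $L^2(\lambda)$ for $t=t_0+1,\dots,t_0+N$. Embed their span isometrically in $\mathbb C^N$ and set

$$\zeta_t=x_t+iy_t=\tfrac1{\sqrt2}(Z_t,iZ_t)\in\mathbb C^{2N},\qquad g_t=x_t+\sigma y_t.$$

The definition of $U$ and $W$ gives

$$|\zeta_t|^2=2U(t),\quad|\zeta_t-\zeta_s|^2=2U(t-s),\quad\operatorname{Im}\langle\zeta_s,\zeta_t\rangle=W(t-s)+W(s)-W(t).$$

The squares of the coordinates of any vector $(Z,iZ)$ sum to zero. Its real and imaginary parts are thus orthogonal and of equal length. This shows that $R(\zeta_t-\zeta_s)=0$, that $g_t\cdot x_t=|x_t|^2=U(t)$, and that $|g_t|^2=\kappa U(t)$.

With equal values $v_t$, identities (4) and (5) give, for $s<t$,

$$P_{st}=Q_{st}=\tfrac12\big(D(t-s)+D(s)-D(t)\big)\ge D(1)/4.$$

Divide all the vectors by $\sqrt{\kappa(t_0+N)^\nu}$. We obtain a chain in $\mathbb R^{2N}$ of length $N$ and gap

$$\frac{D(1)}{4\kappa(t_0+N)^\nu}\ge\frac{D(1)}{4\kappa(t_0+1)^\nu}\,N^{-\nu}.$$

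This exceeds $4\varepsilon$ whenever $1\le N\le k_\kappa\varepsilon^{-p}$, for a small enough $k_\kappa$. Lemma 2 completes the proof. □

### 4.3 Fixed Dimension

To keep the dimension fixed we substitute a finite configuration into itself. The substitution uses the translations and dilations of the Heisenberg group. Logunov and Zakharov (2025) use the planar version of these maps to separate points from lines, without an order or a curvature condition. Our planar example is also a discrete relative of the vertical curves of excess Hausdorff dimension constructed by Antonelli and Young (2024).

A *pattern* in $\mathbb C^m$ is a finite sequence of pairs $(\zeta_t,\theta_t)\in\mathbb C^m\times\mathbb R$. As before, write $\zeta_t=x_t+iy_t$ and $g_t=x_t+\sigma y_t$, so that $|g_t|\le\sqrt\kappa\,|\zeta_t|$. Put

$$a_{st}=\theta_t-\theta_s+g_s\cdot(x_t-x_s),\qquad E_\beta(z)=\max(0,-R(z))+\beta|z|^2.$$

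**Lemma 3** For each $\beta>0$ there is a constant $B=B(\kappa,\beta)$ with the following property. Suppose that a pattern of length $M\ge2$ in $\mathbb C^m$ has $|\zeta_t|\le h$ and $|a_{st}|\le\Lambda$ for all $s,t$, and

$$a_{st}-E_{2\beta}(\zeta_t-\zeta_s)\ge\gamma>0\qquad\text{for }s<t.$$

Then $T_{m+1}(\varepsilon)=\Omega(\varepsilon^{-r})$ as $\varepsilon\to0$, where

$$r=\frac{\log M}{\log\big(4+(\Lambda+Bh^2)/\gamma\big)}.\tag{12}$$

*Proof.* Let $A=\Lambda+Bh^2$, with $B$ chosen below, and define $\rho\in(0,1/2]$ by $\rho^2=\gamma/(A+4\gamma)$. Call the given pattern $\Pi_1$. Given $\Pi_k$, whose quantities carry a tilde, define $\Pi_{k+1}$ on pairs $(j,s)$ in lexicographic order by

$$\zeta_{(j,s)}=\zeta_j+\rho\tilde\zeta_s,\qquad\theta_{(j,s)}=\theta_j+\rho^2\tilde\theta_s-\rho\,g_j\cdot\tilde x_s.$$

Then $\Pi_k$ has length $M^k$, and all its vectors $\zeta$ have norm at most $2h$. Expansion gives

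$$a_{(j,s)(l,t)}=a_{jl}+\rho^2\tilde a_{st}-\rho\,(g_l-g_j)\cdot\tilde x_t+\rho\,\tilde g_s\cdot(x_l-x_j).\tag{13}$$

With $\delta=|\zeta_l-\zeta_j|\le2h$, the last two terms have total absolute value at most $4\sqrt\kappa\,\rho h\delta$. By induction, all the quantities $|a|$ in every $\Pi_k$ are bounded by

$$\Lambda'=(\Lambda+4\sqrt\kappa\,h^2)/(1-\rho^2).$$

We claim that in $\Pi_k$

$$a_{st}-E_\beta(\zeta_t-\zeta_s)\ge\rho^{2(k-1)}\gamma\qquad\text{for }s<t.\tag{14}$$

This holds for $k=1$. In $\Pi_{k+1}$, pairs with $j=l$ inherit the inequality with a factor $\rho^2$. For $j<l$ we use

$$|E_\beta(z+w)-E_\beta(z)|\le(\sqrt\kappa/2+\beta)(2|z||w|+|w|^2)$$

with $|z|=\delta$ and $|w|\le4\rho h$. By (13), the left side of (14) for such a pair is at least

$$\gamma+\beta\delta^2-\rho^2\Lambda'-B_1(\rho h\delta+\rho^2h^2)\ \ge\ \gamma-\rho^2(\Lambda'+B_2h^2).$$

Here $B_1$ depends only on $\kappa$ and $\beta$, and $B_2=B_1+B_1^2/(4\beta)$. Choose $B=4\sqrt\kappa+B_2$. The last expression is then at least

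$$\gamma-\frac{\rho^2A}{1-\rho^2}=\frac{3\gamma^2}{A+3\gamma}\ge\rho^2\gamma,$$

which proves (14).

It remains to convert $\Pi_k$ into a chain. The bounds on $a$ and $\zeta$ show that, after subtracting a constant, the $\theta_t$ are bounded uniformly in $k$. For a large constant $H$, take the points $(x_t,\theta_t/H)$ and gradients $(g_t,H)$ in $\mathbb R^{m+1}$. For these data and equal values, (3) and (5) give

$$P_{st}=a_{st},\qquad Q_{st}=a_{st}+R(\zeta_t-\zeta_s)-\frac{\kappa(\theta_t-\theta_s)^2}{2\sigma^2H^2}.$$

Fix $s<t$ and let $e=a_{st}-\max(0,-R(\zeta_t-\zeta_s))$. By (14),

$$e\ge\rho^{2(k-1)}\gamma+\beta|\zeta_t-\zeta_s|^2.$$

Thus $|\zeta_t-\zeta_s|^2=O(e)$ and $0\le a_{st}=O(e)$, with constants independent of $k$. Since $a_{st}$ and $g_s$ are bounded,

$$(\theta_t-\theta_s)^2\le2a_{st}^2+2|g_s|^2|x_t-x_s|^2=O(e).$$

A sufficiently large $H$, independent of $k$, therefore gives $Q_{st}\ge e/2$.

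After a fixed rescaling we have chains of length $M^k$ and gap $\gamma_0\rho^{2k}$ for some $\gamma_0>0$. Apply Lemma 2 with the largest $k$ for which this gap exceeds $4\varepsilon$. □

*Proof of Theorem 2.* (a) For the lower bound take $g_t=1$ and $x_t=\sigma^2t/(\kappa N)$. For $s<t$ and $\delta=x_t-x_s$ we have $P_{st}=\delta$ and $Q_{st}=\delta-\kappa\delta^2/(2\sigma^2)\ge\delta/2$. This is a chain of gap $\sigma^2/(2\kappa N)$, and Lemma 2 applies.

For the upper bound, choose in round $k$ of the sweep a point $w_k\in S_{k-1}$ with $\mathscr G(w_k,b_k)\le1$. The gradient there has norm at most $\sqrt{2\kappa}$. For $j>k$ we have $w_j\in S_k$, so (9) gives

$$\varepsilon\le\sqrt{2\kappa}\,|w_j-w_k|+\tfrac\kappa2|w_j-w_k|^2.$$

Hence $|w_j-w_k|\ge\varepsilon/(2\sqrt\kappa)$. All the $w_k$ lie within $\sqrt2$ of the global minimizer of $\mathscr G(\cdot,n)$. On the line there are at most $1+6\sqrt\kappa/\varepsilon$ such points.

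(b) Take $m=1$ and $\beta=1$. For $t\in\{\delta,2\delta,\dots,M\delta\}$ put

$$\zeta_t=e^{-it},\qquad\theta_t=Kt-\tfrac12g_tx_t,$$

with $K$ and $\delta$ to be chosen. By (4) and (5), with $\tau=t-s$,

$$a_{st}=K\tau+\tfrac\sigma2\sin\tau-\tfrac14|\zeta_t-\zeta_s|^2-\tfrac12R(\zeta_t-\zeta_s).$$

Since $|\zeta_t-\zeta_s|^2=2(1-\cos\tau)$, there is $K_1>0$, depending only on $\kappa$, such that

$$a_{st}-E_2(\zeta_t-\zeta_s)\ge K\tau+\tfrac\sigma2\sin\tau-K_1(1-\cos\tau).$$

Fix $K>\sigma/2+K_1$. The right side is then increasing in $\tau$, with derivative $K+\sigma/2$ at zero. For a small fixed $\delta$ it is at least $\gamma=(K+\sigma/4)\delta$ for all $\tau\ge\delta$.

Lemma 3 applies with $h=1$ and $\Lambda=KM\delta+O(1)$. As $M\to\infty$,

$$4+\frac{\Lambda+B}{\gamma}=\frac{K}{K+\sigma/4}\,M+O(1).$$

This is less than $M$ for large $M$, so the exponent (12) exceeds one. Decreasing it slightly absorbs the constant factor.

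(c) We may assume $r>1$. Choose $\nu'$ with $\nu<\nu'<1/r$, and put $\sigma'=\cot(\pi\nu'/2)<\sigma$. Construct $U$, $W$, $D$ and $\zeta_1,\dots,\zeta_M\in\mathbb C^{2M}$ as in Section 4.2, with $\nu'$ in place of $\nu$ and with $t_0=0$. Keep $g_t=x_t+\sigma y_t$ and set $\theta_t=\frac12(\sigma W(t)-U(t))$.

Again $R$ vanishes on all differences. With $\tau=t-s$, identities (4), (5) and (11) give

$$a_{st}=\tfrac12\big(\sigma W(\tau)-U(\tau)\big)=\frac{\sigma}{2\sigma'}D(\tau)+\frac14\Big(\frac\sigma{\sigma'}-1\Big)|\zeta_t-\zeta_s|^2$$

for $s<t$, and the first equality holds for all $s,t$. Lemma 3 applies with $\gamma=D(1)/2$ and $\beta=(\sigma/\sigma'-1)/8$, both independent of $M$, and with $h^2,\Lambda=O(M^{\nu'})$. As $M\to\infty$, the lower limit of the exponent (12) is at least $1/\nu'>r$. Fix a large $M$ and take $d=2M+1$. □

## 5 CONCLUDING REMARKS

One search solves the mixed allocation problem when the optimal cost increases with the resource. Under (A)–(D), where the cost increases only for each fixed control, the worst-case number of searches and visits is of exact order $\varepsilon^{-p}$ with $p=\pi/(2\arcsin\kappa^{-1/2})$. The lower bound uses exact information, so better tests, backtracking rules or variance reduction cannot remove it. Since $p$ is unbounded in $\kappa$, strict convexity and an upper curvature bound alone allow no polynomial guarantee in $1/\varepsilon$ that is uniform in $d$ and $n$.

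Several questions remain open. We have not determined the exponent in any individual dimension $d\ge2$. Our upper bound uses the curvature and monotonicity of the risk outside $I$, and we do not know whether assumptions on $I$ alone give the same exponent. Finally, we have counted calls, and the best way to share simulation samples among the successive searches is a separate problem.
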